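# The number of faces of a Tukey depth region as a function of its depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-th Tukey depth region of $n$ observations in $\mathbb R^p$ is a convex polytope, and its number of faces limits how fast it can be computed. For fixed $p\ge3$, data in general position and full-dimensional regions, we determine the largest number of faces of each dimension, up to constant factors, at every level $\lceil p/2\rceil\le k\le n/2-p+1$. With $s=\lfloor p/2\rfloor$ and $r=\lfloor (p-1)/2\rfloor$, the order is $n^sk^r$ for facets and $n^sk^r(n^rk^s)^{s-1}$ for vertices. In even dimensions the second order is smaller, by the factor $(n/k)^{s-1}$, than the upper bound theorem allows for that many facets. In $\mathbb R^4$, where the convex hull has at most $n$ vertices, the next region can have order $n^3$. For large even $n$, we also show that the Tukey median region can attain the largest order of any level while having depth $n/2-p+1$.

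**Key words:** Tukey depth; Depth regions; Tukey median; Face numbers; Upper bound theorem

**Mathematics Subject Classification Codes:** 52B05; 52C45; 62H05; 68U05

## 1 Introduction

Let $X_1,\dots,X_n$ be observations in $\mathbb R^p$. The depth of Tukey (1975) assigns to a point $x$ the least number of observations in a closed halfspace containing $x$. The points of depth at least $k$ form the $k$-th depth region, also called the region of level $\tau=k/n$. It is the polytope
$$
\mathcal D_k=\bigcap_{\#S=n-k+1}\operatorname{conv}\{X_i:i\in S\}.\tag{1}
$$
These regions play the role of multivariate quantiles. The first is the convex hull, and the last nonempty one is the *median region*. The region with $k=\lceil n/(p+1)\rceil$ is the *center region*.

Algorithms for $p>2$ were given by Paindaveine and Šiman (2012), Liu (2014), and Liu, Mosler and Mozharovskyi (2019). Fojtík et al. (2022) showed that the fast search of the last paper can miss halfspaces, and gave an exact modification. All these methods first collect halfspaces, many of them redundant, and then compute the facets and vertices of their intersection. Their running times depend strongly on $k$. To see how much of this cost is unavoidable, one needs to know how large the output can be at a given level.

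For $p=3$ the center region has worst-case complexity $\Theta(n^2)$ (Agarwal, Sharir and Welzl, 2008). Liu (2014) obtained the bound $n(n-1)$ on the number of facets by noting that two observations lie on at most two facet planes. Liu, Mosler and Mozharovskyi (2019) extended this to a bound of order $n^{p-1}$. None of these bounds involves $k$. For $p>3$, Oh and Ahn (2019) point out that the tight complexity was not known even for the center region.

We determine the worst-case order of every face number jointly in $n$ and $k$, for fixed $p\ge3$ and $\lceil p/2\rceil\le k\le n/2-p+1$. As usual, the data are in general position and the region is full-dimensional. The proof has three parts. The first is a restriction on which facets can meet. It shows that in even dimensions shallow regions have far fewer vertices than general polytopes with as many facets can have. The second is a construction that attains the resulting bounds when $k$ is at most a small multiple of $n$. The third is a different, almost centrally symmetric construction, which covers the deep levels and the median region.

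Section 2 states the results, and Section 3 compares them with earlier bounds. Section 4 lists what remains open. All proofs are in the Appendix.

## 2 Main results

Throughout, $p\ge3$ is fixed. Implied constants depend only on $p$ unless we say otherwise. *General position* means that no hyperplane contains $p+1$ observations. We write $f_j(P)$ for the number of $j$-dimensional faces of a polytope $P$, and put
$$
s=\lfloor p/2\rfloor,\qquad r=\lfloor (p-1)/2\rfloor,\qquad F=n^sk^r,\qquad G=n^rk^s,\qquad c_j=\min\{p-j,\,s\}.
$$
Thus $r+s=p-1$. We have $G=F$ for odd $p$, and $G=(k/n)F$ for even $p$.

We begin with the facets; see Appendix (A.2) for the proof.

**Lemma 1.** *Suppose that the observations are in general position and $\mathcal D_k$ is full-dimensional. Then $\mathcal D_k$ has $O(F)$ facets, and each facet meets $O(G)$ others.*

Let $f_j(n,k)$ be the maximum of $f_j(\mathcal D_k)$ over all sets of $n$ observations in general position for which $\mathcal D_k$ is full-dimensional. The two restrictions in Lemma 1 turn out to determine its order; see Appendix (A.6).

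**Theorem 1.** *For $\lceil p/2\rceil\le k\le n/2-p+1$ and $0\le j\le p-1$,*
$$
f_j(n,k)=\Theta\big(F\,G^{\,c_j-1}\big).
$$
*For each such $n$ and $k$, one data set attains these orders for all $j$. The upper bound holds at every level at which the region is full-dimensional.*

At shallow levels the lower bound comes from the following proposition; see Appendices (A.3) and (A.4).

**Proposition 1.** *There is a constant $K=K(p)$ with the following property. If $k\ge\lceil p/2\rceil$ and $n\ge Kk$, then some data set of at most $n$ points, with repetitions allowed, has a full-dimensional region $\mathcal D_k$ with $f_j(\mathcal D_k)=\Omega(FG^{c_j-1})$ for all $j$.*

The construction first produces families of order $G$ facets that lie side by side like the edges of a polygon. It then makes $s$ such families cross, as in a product of polygons. For even $p$, the crossing is repeated at order $n/k$ places, each of which costs only $O(k)$ further observations.

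At deep levels the lower bound comes from the next theorem; see Appendix (A.5).

**Theorem 2.** *For every sufficiently large even $n$, there are $n$ observations in general position whose maximum depth is $n/2-p+1$, and whose median region is full-dimensional and has $\Theta(n^{(p-1)c_j})$ faces of dimension $j$, for every $0\le j\le p-1$.*

For data in general position, a full-dimensional region has $k\le(n-p+1)/2$ (Liu, Luo and Zuo, 2016; see also Fojtík et al., 2022). The depth in Theorem 2 is within $p/2$ of this limit. So the median region need not be simple even when the data are almost symmetric.

In the first dimension beyond three, Theorem 1 reads as follows.

**Corollary 1.** *Let $p=4$ and $2\le k\le n/2-3$. Then $f_3(n,k)=\Theta(n^2k)$, and $f_j(n,k)=\Theta(n^3k^3)$ for $j=0,1,2$.*

## 3 Comparisons

Table 1 compares Theorem 1 with the earlier facet bound $O(n^{p-1})$, and with the vertex bound that follows from it by the upper bound theorem.

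**Table 1.** Orders of face numbers for $\lceil p/2\rceil\le k\le n/2-p+1$.

| $p$ | Facets: earlier bound | Facets: true order | Vertices: earlier bound | Vertices allowed by $F$ facets | Vertices: true order |
|---|---|---|---|---|---|
| 3 | $n^2$ | $nk$ | $n^2$ | $nk$ | $nk$ |
| 4 | $n^3$ | $n^2k$ | $n^6$ | $n^4k^2$ | $n^3k^3$ |
| 5 | $n^4$ | $n^2k^2$ | $n^8$ | $n^4k^4$ | $n^4k^4$ |
| 6 | $n^5$ | $n^3k^2$ | $n^{15}$ | $n^9k^6$ | $n^7k^8$ |

The earlier bounds have the right order only when $k$ is proportional to $n$. That case includes the center region, and so answers the question noted by Oh and Ahn. The last two columns show that for even $p$ even the correct facet count does not predict the number of vertices.

For a fixed $k\ge\lceil p/2\rceil$, the worst-case number of facets has the same order as for the convex hull. The number of vertices, however, rises from $n$ to order $n^{s+r(s-1)}$, and this exponent is about $p^2/4$. Any algorithm that lists the vertices must pay for this in the worst case, even under very light trimming.

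## 4 Concluding remarks

We have found the worst-case order of all face numbers of full-dimensional depth regions, except at a bounded number of levels at each end. The level $k=1$ is classical, and the formula of Theorem 1 fails there for vertices when $p\ge4$. We have not determined the orders for $2\le k<\lceil p/2\rceil$, nor for the at most $\lfloor p/2\rfloor$ possible levels above $n/2-p+1$.

The examples use widely separated scales and say nothing about typical samples. They do show that a description by halfspaces can be much shorter than a list of vertices, both for lightly trimmed regions and for the median region.

## Appendix

### □ (A.1) Standard facts

We use two published results.

*Upper bound theorem* (McMullen, 1970). For fixed $d$, a polytope of dimension at most $d$ with $\nu$ vertices has $O(\nu^{\lfloor d/2\rfloor})$ faces. Dually, a $d$-polytope with $\nu$ facets has $O(\nu^{\min\{d-j,\lfloor d/2\rfloor\}})$ faces of dimension $j$.

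*Semicontinuity* (Eggleston, Grünbaum and Klee, 1964; Grünbaum, 2003, Section 5.3). Every polytope $P'$ sufficiently close to a given polytope $P$ in the Hausdorff metric satisfies $f_j(P')\ge f_j(P)$ for all $j$.

Formula (1) also holds for data with repetitions. It has the following two consequences.

**(P1)** Adding an observation that lies in $\mathcal D_k$ does not change $\mathcal D_k$. Indeed, depths cannot decrease, and the new observation can be added to each set $S$ in (1) without changing its convex hull.

**(P2)** If $\mathcal D_k$ is full-dimensional, a sufficiently small perturbation of the data keeps it so and decreases none of its face numbers. This follows from semicontinuity, since a finite intersection of compact convex sets varies continuously when it has interior points. By compactness, an empty region also stays empty.

### □ (A.2) Proof of Lemma 1

By (1), each facet $\Phi$ of $\mathcal D_k$ lies in a facet of the convex hull of some $n-k+1$ observations. Hence its hyperplane $H_\Phi$ contains a set $B_\Phi$ of exactly $p$ observations, at most $k-1$ observations lie strictly beyond $H_\Phi$, and
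$$
\Phi\subset\operatorname{conv}B_\Phi.\tag{2}
$$
Call a $(p-1)$-subset of some $B_\Phi$ a *ridge*. As in Liu (2014), a ridge lies in at most two of the sets $B_\Phi$. Indeed, if three halfspaces have a full-dimensional intersection and their boundaries share a $(p-2)$-flat, then one of them is redundant.

We count ridges by the method of Clarkson and Shor (1989). Keep each observation independently with probability $1/(k+1)$. With probability $\Omega(k^{-(p-1)})$, a given ridge in $B_\Phi$ is kept and all observations beyond $H_\Phi$ are discarded. The ridge then spans a face of the convex hull of the sample. The expected number of faces of this hull is $O((n/k)^s)$. So there are $O(k^{p-1}(n/k)^s)=O(F)$ ridges, and hence $O(F)$ facets.

Now fix an observation $X_i$, always keep it, and count only the ridges containing it. The probability becomes $\Omega(k^{-(p-2)})$. The faces having $X_i$ as a vertex correspond to the faces of a vertex figure of dimension at most $p-1$, so their expected number is $O((n/k)^r)$. Thus $X_i$ belongs to $O(k^{p-2}(n/k)^r)=O(G/k)$ of the sets $B_\Phi$.

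Finally, let a facet $\Phi'$ meet $\Phi$. By (2), $\operatorname{conv}B_{\Phi'}$ meets $H_\Phi$. So $B_{\Phi'}$ contains one of the at most $k+p-1$ observations on or beyond $H_\Phi$. This leaves $O(G)$ possibilities for $\Phi'$. □

### □ (A.3) Parametric programs with violated constraints

A *system* on $\mathbb R^d$ consists of three affine functions $t,z,\sigma$ and finitely many affine constraints $A(x)\ge0$, each declared *hard* or *soft*. Put $L(x)=\infty$ if $x$ violates a hard constraint. Otherwise let $L(x)$ be the number of soft constraints that $x$ violates. A point $x^*$ with $L(x^*)<\infty$ is an *anchor* if, for $\lambda=\sigma(x^*)$ and some $\rho>0$,
$$
(z-\lambda t+L)(x)\ \ge\ (z-\lambda t+L)(x^*)+\rho\|x-x^*\|\qquad\text{for all }x.\tag{3}
$$

Write $\dot t,\dot z$ for the linear parts of $t,z$. A vector is *rising* if every constraint function strictly increases along it. The system is *upright* if $\dot t,\dot z$ are linearly independent and some rising vector $e$ has $\dot t(e)=0$ and $\dot z(e)>0$.

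Fix an integer $m\ge0$. The first lemma multiplies the number of anchors by $m+1$ at the cost of one variable.

**Lemma 2.** *Take a system on $\mathbb R^d$, finitely many anchors $x^*$, and a number $C>2\max\sigma(x^*)^2$. Add a variable $y$, and put*
$$
t'=t+\delta y,\qquad z'=z+y,\qquad \sigma'=\sigma+C\delta y .
$$
*Add the constraints*
$$
y\ge g_a(x):=-a-\delta a\,\sigma(x)+\tfrac12C\delta^2a^2,\qquad a=0,\dots,m,
$$
*of which only the last is hard. For all sufficiently small $\delta\ne0$, of either sign, the following hold.*

*(i) Each point $(x^*,g_a(x^*))$ is an anchor, and the new count $L'$ equals $L(x^*)+a$ there.*

*(ii) If the old system is upright, so is the new one. In that case there is also a vector $\omega$ with $\dot t'(\omega)=\dot z'(\omega)=0$, along which all old constraint functions strictly increase and all new ones strictly decrease.*

*Proof.* Here the implied constants may depend on everything except $\delta$, $x$ and $y$.

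(i) For small $\delta$, the value $g_a(x^*)$ is strictly decreasing in $a$. This gives the value of $L'$. Fix $x^*$ and $a^*$, and put
$$
\sigma^*=\sigma(x^*),\qquad y^*=g_{a^*}(x^*),\qquad \lambda=\sigma^*+C\delta y^*,\qquad E=z'-\lambda t'+L'.
$$
Let $L'(x,y)<\infty$, and let $a$ be the least index with $y\ge g_a(x)$. Then $L'(x,y)\ge L(x)+a$. We have $\lambda-\sigma^*=O(\delta)$ and $g_a(x)-g_a(x^*)=O(|\delta|\,\|x-x^*\|)$. So (3) gives
$$
E(x,y)-E(x^*,y^*)\ge(\rho-O(|\delta|))\|x-x^*\|+(1-\delta\lambda)(y-g_a(x))+\psi(a)-\psi(a^*),\tag{4}
$$
where $\psi(a)=a+(1-\delta\lambda)g_a(x^*)$. Since $\lambda-\sigma^*=-C\delta a^*+O(\delta^2)$,
$$
\psi(a)=a\big[\delta(\lambda-\sigma^*)+\delta^2\lambda\sigma^*\big]+\tfrac12C\delta^2a^2+O(\delta^3)
=\delta^2\big[\tfrac12Ca^2-Caa^*+a\sigma^{*2}\big]+O(\delta^3).
$$
For $a\ne a^*$ it follows that
$$
\psi(a)-\psi(a^*)=\delta^2\big[\tfrac12C(a-a^*)^2+\sigma^{*2}(a-a^*)\big]+O(\delta^3).
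$$
This is positive for small $\delta$, by the choice of $C$. So for a fixed small $\delta$, the right side of (4) is at least a positive multiple of $\|x-x^*\|+(y-g_a(x))+|a-a^*|$. That sum is at least a positive multiple of $\|(x,y)-(x^*,y^*)\|$, which proves (i).

(ii) The rising vectors form an open cone. Hence for small $\eta$ there are rising vectors $e_\eta$, bounded in $\eta$, with $\dot t(e_\eta)=\eta$ and $\dot z(e_\eta)=1$. The vector $(e_{-\delta},1)$ has $\dot t'=0$ and $\dot z'=2$, and each function $y-g_a$ has slope $1+O(\delta)$ along it. The forms $\dot t',\dot z'$ are independent because their restrictions to $y=0$ are. Finally, take $\omega=(e_\delta,-1)$. Each $y-g_a$ has slope $-1+O(\delta)$ along it. □

A *double step* consists of two applications of Lemma 2 with the same $C$, first with $\delta_1>0$ and then with $\delta_2<0$. The same $C$ is allowed because the first step changes $\sigma$ at the anchors only by $O(\delta_1)$. In the coordinates $u=\delta_1y_1+\delta_2y_2$ and $v=y_1+y_2$, the three new functions are
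$$
t+u,\qquad z+v,\qquad\sigma+Cu.\tag{5}
$$
The $v$-direction is a positive multiple of $(y_1,y_2)=(-\delta_2,\delta_1)$. Along this vector, the two new families of constraints have slopes $-\delta_2$ and $\delta_1(1-Ca\delta_2^2)$. So for small $|\delta_2|$, *every new constraint has a positive coefficient of $v$*.

The next lemma is a deformed product in the spirit of Amenta and Ziegler (1999), who treat the case without violated constraints.

**Lemma 3.** *Take an upright system on $\mathbb R^d$, or the trivial system on $\mathbb R^0$, with finitely many given anchors. For every $M\ge1$ there is an upright system on $\mathbb R^{d+2}$ with $2M$ more hard constraints and $2Mm$ more soft ones. Each given anchor yields $M(m+1)^2$ anchors of this system, at which $L$ has grown by at most $2m$.*

*Proof.* Perform a double step and keep the functions (5). Replace each new constraint $A(x,u,v)\ge0$ by the $M$ copies $A(x,u_b,v_b)\ge0$, $1\le b\le M$, where
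$$
u_b=u-\Delta b,\qquad v_b=v-C\Delta b\,(t+u)+\tfrac12C\Delta^2b^2 .
$$
Consider a point at which $(x,u_b,v_b)$ is one of the anchors of the double step. For $b'\ne b$, as $\Delta\to\infty$, this point has
$$
u_{b'}=O(\Delta),\qquad v_{b'}=\tfrac12C\Delta^2(b-b')^2+O(\Delta).
$$
So for large $\Delta$ it satisfies all constraints of the other copies.

At this point $\sigma+Cu=\mu+C\Delta b$, where $\mu$ is the value of $\sigma+Cu_b$. Identically on $\mathbb R^{d+2}$,
$$
(z+v)-(\mu+C\Delta b)(t+u)=(z+v_b)-\mu(t+u_b)+\text{constant}.
$$
The other copies can only increase $L$, and they do not increase it at our point. Hence (3) holds there.

The first two functions in (5) have independent linear parts. Let $e$ be rising for the old system, with $e=0$ if $d=0$. For large $v$, the vector $(e,-\dot t(e),v)$ shows that the new system is upright. □

**Lemma 4.** *Let $m\ge0$ and $M\ge3p$. Write the points of $\mathbb R^p$ as $y=(x,t,z)$ with $x\in\mathbb R^{p-2}$. There are an integer $0\le\ell\le pm$, a vector $\xi\in\mathbb R^{p-2}$, and a list of $O(M(m+1))$ affine functions*
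$$
A=\alpha_0+\alpha^Tx+\alpha_1t+\alpha_2z,
$$
*counted with repetitions, that have the following properties.*

*(i) Each $A$ is either* shared*, meaning $\alpha_1=\alpha_2=0$, or* private*, meaning $\alpha_2>0$. For even $p$, only $O(m+1)$ are private.*

*(ii) Exactly $W=m+\ell+1$ of them, called* lids*, have $\alpha^T\xi<0$. The lids are private. All the others have $\alpha^T\xi>0$.*

*(iii) There are $\rho>0$, points $y_a=(x_a,t_a,z_a)$ and numbers $\lambda_a$, for $1\le a\le N$, where $N\ge M^r(m+1)^{p-1}/p\ge3$. Exactly $\ell$ of the functions are negative at each $y_a$. Whenever at most $\ell$ are negative at $y$,*
$$
z-\lambda_at\ \ge\ z_a-\lambda_at_a+\rho\|y-y_a\|.\tag{6}
$$

*Proof.* Start from $\mathbb R^0$ with $t=z=\sigma=0$, and apply Lemma 3 $r$ times. Finish with a double step if $p$ is even, and with one application of Lemma 2 if $p$ is odd. This gives $M^r(m+1)^p$ anchors, all with $L\le pm$. A fraction at least $1/(pm+1)$ of them share a value $\ell$ of $L$, and we keep these. List each soft constraint once and each hard constraint $\ell+1$ times. Then (3) gives (iii).

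For even $p$, let $x$ be the coordinates present before the final double step. The older constraints are shared, and those of the double step are private. For odd $p$, take a rising vector $e$ with $\dot t(e)=0$ and $\dot z(e)>0$. Complete $t,z$ to a coordinate system by linear forms $x$ that vanish on $e$. Then all constraints are private. This proves (i).

In both cases, the vector $\omega$ from the last application of Lemma 2 has the form $(\xi,0,0)$. The lids are the constraints added in that application, which proves (ii). □

By (6), the points $(t_a,z_a)$ are the vertices of a strictly convex chain. We number them so that $t_1<\dots<t_N$.

### □ (A.4) Proof of Proposition 1

**Step 1: homogeneous form.** Let $V$ be a vector space of dimension $p+1$. Take a list of at least $k$ linear forms on $V$, all positive at some vector $Y_\infty$. After positive scaling, they form a data set in the $p$-dimensional affine space $\{\varphi:\varphi(Y_\infty)=1\}$.

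Call $Y\in V$ *admissible* if at most $k-1$ forms of the list are negative at $Y$. Open halfspaces have the form $\{\varphi:\varphi(Y)<0\}$, and depth may equally be defined with open halfspaces. Hence the cone over $\mathcal D_k$ is
$$
\mathcal C=\{\varphi:\ \varphi(Y)\ge0\text{ for all admissible }Y\}.
$$
Every nonzero $\varphi\in\mathcal C$ is positive at $Y_\infty$, since all vectors near $Y_\infty$ are admissible. We identify the points of $\mathcal D_k$ with the rays of $\mathcal C$.

**Step 2: the data.** Put $q=\lceil p/2\rceil$ and $m=\lfloor(k-q)/p^2\rfloor$, so that $m+1=\Theta(k)$. Apply Lemma 4 with a value $M\ge3p$ fixed below. Then
$$
k_1:=1+\ell+(q-1)W\le q+p^2m\le k .
$$
For even $p$, let $I=\{1,\dots,s\}$ and $B=M$. For odd $p$, let $I=\{0,1,\dots,s\}$ and $B=1$. In both cases $\#I=q\ge2$. The index $b$ runs over $0,\dots,B-1$.

Give $V$ the $p+1$ coordinates $\zeta$, $u_1,\dots,u_s$ and $w_i$ for $i\in I$. Put $w=\sum_{i\in I}w_i$. For $i\ge1$, let $P_{i,b}$ be the vector with $w_i=1$, $u_i=b$, $\zeta=b^2/2$ and all other coordinates zero. For odd $p$, let $P_{0,0}$ have $w_0=1$ and all other coordinates zero.

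For each $i\ge1$, there are $p-2$ coordinates $w_h,u_h$ with $h\ne i$. Choose a linear map $\Psi_i:V\to\mathbb R^{p-2}$ that is a bijective function of these coordinates and satisfies
$$
\operatorname{sign}\alpha^T\Psi_i(P_{h,b})=\operatorname{sign}\alpha^T\xi\qquad\text{for all }A,\text{ all }b\text{ and all }h\in I\setminus\{i\}.\tag{7}
$$
A small generic perturbation of $(\sum_{h\ne i}w_h)\,\xi$ will do. For a small $\theta>0$, define
$$
T_{i,b}=\theta^{-2}(u_i-bw_i),\qquad Z_b=\theta^{-4}\Big(\zeta-b\sum_{h=1}^su_h+\tfrac12b^2w\Big),
$$
$$
A_{i,b}=\alpha_0w_i+\theta^{-3}\alpha^T\Psi_i+\alpha_1T_{i,b}+\alpha_2Z_b .
$$
On the hyperplane $w_i=1$, the map $(\theta^{-3}\Psi_i,T_{i,b},Z_b)$ is an affine bijection onto $\mathbb R^p$. We call it *chart $(i,b)$*. In this chart, $A_{i,b}$ becomes $A$.

Fix constants $\Lambda$ and $\Lambda_1$ such that, for all $a$,
$$
\Lambda>|\lambda_a|+\rho,\qquad\Lambda>|z_a-\lambda_at_a|+1,\qquad\Lambda_1>|z_a|+2\Lambda|t_a|+1 .
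$$
Let $0<\kappa\le1/q$. The list consists of the following forms.

- **(a)** The forms $A_{i,b}$, for all $A$, all $1\le i\le s$ and all $b$. For shared $A$ the form does not depend on $b$, and we take it only once for each $i$. If $A$ is a lid, we call $A_{i,b}$ a lid of index $(i,b)$.
- **(b)** For odd $p$, $W$ copies of $\zeta-\sum_{h=1}^sw_h$. We call them the lids of index $(0,0)$.
- **(c)** $k-k_1$ copies of $\zeta-B^2w$.
- **(d)** $k$ copies of $w_i+\kappa w$ for each $i\in I$, and $k$ copies of $Z_b+\Lambda_1w-2\Lambda\sum_{i=1}^s\pm T_{i,b}$ for each $b$ and each choice of signs.

By Lemma 4(i), the list has at most $K_1Mk$ members, where $K_1$ depends only on $p$. Take $K=3pK_1$ and $M=\lfloor n/(K_1k)\rfloor$. Then the list has at most $n$ members, and
$$
N=\Omega(G),\qquad B=\Omega(F/G).\tag{8}
$$

We now choose $\kappa$ small, and then $\theta$ small. Until the last display of the proof, implied constants may depend on everything chosen before $\theta$.

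The forms $w_i+\kappa w$ are positive at $\sum_{h\in I}P_{h,0}$. By (7), so are the shared forms when $\theta$ is small. None of these involves $\zeta$, and every other form in the list has a positive coefficient of $\zeta$. Increasing the $\zeta$-coordinate of this vector therefore gives a vector $Y_\infty$ as in Step 1.

**Step 3: admissible vectors.** Let $Y_{i,b,a}$ be the vector with $w_i=1$ that corresponds to $y_a$ in chart $(i,b)$. It tends to $P_{i,b}$ as $\theta\to0$. At this vector,
$$
Z_b=z_a,\qquad T_{i,b}=t_a,\qquad T_{h,b}=O(\theta),\quad w_h=O(\theta^3)\quad(h\ne i).\tag{9}
$$
For $b'\ne b$ and all $h\ge1$, it also has
$$
Z_{b'}=\theta^{-4}\big(\tfrac12(b-b')^2+o(1)\big),\qquad T_{h,b'}=O(\theta^{-2}),\qquad\Psi_h=O(1).\tag{10}
$$

We count the negative forms at $Y_{i,b,a}$.

- Exactly $\ell$ of the forms $A_{i,b}$ are negative.
- For $h\ge1$ with $h\ne i$, we have $\theta^3A_{h,b}\to\alpha^T\Psi_h(P_{i,b})$. By (7), exactly the $W$ lids among these forms are negative.
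- By (10), all private forms $A_{h,b'}$ with $b'\ne b$ are positive.
- The forms (b) and (c) are negative. The forms (d) are positive, by (9) and (10).

The total is $\ell+(q-1)W+k-k_1=k-1$, so $Y_{i,b,a}$ is admissible.

For odd $p$, the negative forms at $P_{0,0}$ are the $(q-1)W$ lids in (a) and the forms (c). So $P_{0,0}$ is admissible too.

**Step 4: points of the region.** Fix $b$ and $a_1,\dots,a_s$. Abbreviate $Z=Z_b$, $T_i=T_{i,b}$ and $Y_i=Y_{i,b,a_i}$. Every linear form on $V$ can be written uniquely as
$$
\varphi=\gamma Z-\sum_{i=1}^s\beta_iT_i+\sum_{i\in I}\mu_iw_i .\tag{11}
$$

*Claim. Suppose that $\gamma=1$, and that $|\beta_i-\lambda_{a_i}|<\rho/2$ and $|\mu_i|<\Lambda$ for $1\le i\le s$. For odd $p$, suppose also that $1/(2\kappa)<\mu_0<1/\kappa$. If $\varphi(Y_i)\ge0$ for $1\le i\le s$, then $\varphi\in\mathcal C$.*

Let $Y$ be admissible, and evaluate all forms at $Y$. The forms (d) are nonnegative, since each occurs $k$ times. This gives
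$$
w\ge0,\qquad-\kappa w\le w_i\le2w,\qquad2\Lambda\sum_i|T_i|\le Z+\Lambda_1w .
$$
With $\Lambda_2=\Lambda_1/2+2s\Lambda$, we obtain
$$
\varphi(Y)\ge Z/2-\Lambda_2w+\mu_0w_0.\tag{12}
$$
The last term is absent for even $p$, and is at least $-w$ for odd $p$. So $\varphi(Y)\ge0$ if $Z\ge2(\Lambda_2+1)w$.

Otherwise $-\Lambda_1w\le Z<2(\Lambda_2+1)w$. Then $w>0$, and we scale $Y$ so that $w=1$. Now $Z$, the $T_i$ and the $w_i$ are bounded independently of $\kappa$ and $\theta$. It follows that $u_i=bw_i+O(\theta^2)$ and $\zeta=b^2/2+O(\theta^2)$; recall that $b=0$ for odd $p$. Thus the forms (c) are negative. At most
$$
k_1-1=\ell+(q-1)W<qW
$$
other forms are negative. So for some $i\in I$, a lid of index $(i,b)$ is nonnegative.

If $i\ge1$, this says that
$$
\sum_{h\ne i}w_h\,\alpha^T\Psi_i(P_{h,b})\ge-O(\theta^2),
$$
and all the coefficients $\alpha^T\Psi_i(P_{h,b})$ are negative by (7). If $i=0$, the same inequality holds with all coefficients equal to $-1$. Since $w_h\ge-\kappa$, we get $|w_h|=O(\kappa+\theta^2)$ for all $h\ne i$, with a constant independent of $\kappa$. For small $\kappa$ and $\theta$, therefore, $w_i>1/2$, and $w_h<1/2$ for all $h\ne i$. In particular, the index $i$ is unique.

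If $i=0$, then (12) gives $\varphi(Y)\ge-\Lambda_1/2-\Lambda_2+1/(4\kappa)$. This is positive for small $\kappa$.

If $i\ge1$, uniqueness shows that all $(q-1)W$ lids of the indices $(h,b)$ with $h\ne i$ are negative. Hence at most $\ell$ of the forms $A_{i,b}$ are negative. So (6) applies to the point $y=(x,t,z)$ that represents $Y/w_i$ in chart $(i,b)$. In this chart,
$$
\varphi=z-\beta_it+\mu_i+g^Tx\qquad\text{with }\|g\|=O(\theta),
$$
because the coordinates $w_h,u_h$ with $h\ne i$ are $\theta^3$ times fixed linear functions of $x$. By (6),
$$
\varphi(Y/w_i)\ge\varphi(Y_i)+(\rho/2-O(\theta))\,\|y-y_{a_i}\|\ge0 .
$$
This proves the claim.

By (9), the matrix $(w_h(Y_i))_{1\le h,i\le s}$ tends to the identity. Thus $Y_1,\dots,Y_s$ are linearly independent. Take $\gamma=1$ and $\beta_i=\lambda_{a_i}$, and for odd $p$ take $\mu_0=3/(4\kappa)$. The equations $\varphi(Y_i)=0$ then have a solution with $\mu_i=-(z_{a_i}-\lambda_{a_i}t_{a_i})+O(\theta)$. The resulting form $\varphi^*$ satisfies the hypotheses of the claim.

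By the claim and Step 3, near $\varphi^*$ the cone $\mathcal C$ is defined by exactly the $s$ independent inequalities $\varphi(Y_i)\ge0$. Hence $\mathcal D_k$ is full-dimensional. Moreover, for $1\le c\le s$, the set
$$
R(b,a_1,\dots,a_c)=\{\varphi\in\mathcal D_k:\ \varphi(Y_1)=\dots=\varphi(Y_c)=0\}
$$
is a face of dimension $p-c$.

**Step 5: counting faces.** Suppose that $1<a_i<N$ for all $i$. Choose a vertex $\varphi$ of $R(b,a_1,\dots,a_s)$, and write it as in (11). For odd $p$, choose it so that $\mu_0<\gamma/\kappa$. This is possible because $\varphi^*$ satisfies this linear inequality. In that case we also have $\mu_0=\varphi(P_{0,0})\ge0$.

Let $\|\varphi\|$ be the largest absolute value of a coefficient in (11). By (9),
$$
\varphi(Y_{i,b,a})=\gamma z_a-\beta_it_a+\mu_i+O(\theta\|\varphi\|).\tag{13}
$$
This value is zero for $a=a_i$, and nonnegative for $a=a_i\pm1$. Let $\chi_i^-<\chi_i^+$ be the slopes of the two edges of the convex chain at $(t_{a_i},z_{a_i})$. Subtracting the values in (13) gives
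$$
\gamma\chi_i^--O(\theta\|\varphi\|)\le\beta_i\le\gamma\chi_i^++O(\theta\|\varphi\|).
$$
Hence $\gamma\ge-O(\theta\|\varphi\|)$. Using (13) once more for the $\mu_i$, we see that every coefficient is $O(|\gamma|+\theta\|\varphi\|)$. For small $\theta$ it follows that $\gamma>0$ and $\|\varphi\|=O(\gamma)$.

No three of the points $(t_a,z_a)$ are collinear. So for each $i$, (13) shows that $\varphi(Y_{i,b,a})=0$ for at most two values of $a$. By (10), with $b$ and $b'$ exchanged, $\varphi(Y_{i,b',a})>0$ whenever $b'\ne b$. Thus $\varphi\in R(b',a_1',\dots,a_c')$ for at most $2^c$ tuples $(b',a_1',\dots,a_c')$.

Now fix $j$ and put $c=c_j$, so that $j\le p-c$. For each tuple $(b,a_1,\dots,a_c)$ with $1<a_i<N$, put $a_{c+1}=\dots=a_s=2$ and take the vertex $\varphi$ above. Choose a $j$-face of $R(b,a_1,\dots,a_c)$ that contains $\varphi$. No face is chosen more than $2^c$ times. By (8), with constants that again depend only on $p$,
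$$
f_j(\mathcal D_k)\ge2^{-c}B(N-2)^c=\Omega(FG^{c-1}).\qquad\square
$$

### □ (A.5) Proof of Theorem 2

Put $n=2N$ and $k=N-p+1$. The notation of (A.3) and (A.4) is no longer in force.

**Step 1: symmetric data.** Consider the observations $\pm v_1,\dots,\pm v_N$. If $\nu^Ty\le0$, the halfspace $\{x:\nu^Tx\ge\nu^Ty\}$ contains at least $N$ of them. Otherwise it contains one observation for each $i$ with $|\nu^Tv_i|\ge\nu^Ty$. So $y\notin\mathcal D_k$ exactly when, for some $\nu$, there are $p$ indices with $|\nu^Tv_i|<\nu^Ty$. By separation,
$$
\mathcal D_k=\bigcap_{\#S=p}\operatorname{conv}\{\pm v_i:i\in S\}.\tag{14}
$$
Suppose that any $p$ of the vectors are linearly independent. Then $0$ is an interior point of $\mathcal D_k$. If $V_S$ is the matrix with rows $v_i^T$, $i\in S$, the polar polytope is
$$
\mathcal D_k^\circ=\operatorname{conv}\bigcup_{\#S=p}V_S^{-1}[-1,1]^p.\tag{15}
$$
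We shall make many of the matrices $V_S$ nearly singular in a controlled way.

**Step 2: one family of vectors.** We use a curve on which $p$ points are dependent exactly when their parameters sum to zero. For $p=3$ this is the classical use of a cubic in the orchard problem; see Burr, Grünbaum and Sloane (1974).

Fix an integer $J\ge2p$. Choose $\gamma_1<\dots<\gamma_p$ with sum zero, and $h>0$, so that $\gamma_1,\dots,\gamma_{p-1},h$ are algebraically independent over $\mathbb Q$ and the intervals $[\gamma_i-Jh,\gamma_i+Jh]$ are disjoint. Put
$$
U=\{\gamma_i+ah:\ 1\le i\le p,\ a\in\mathbb Z,\ |a|\le J\}.
$$
By algebraic independence, a $p$-subset $S\subset U$ has sum zero exactly when it consists of numbers $u_i=\gamma_i+a_ih$, $1\le i\le p$, with $\sum a_i=0$. There are at least $(J/p)^{p-1}$ such sets.

For such a set, the polynomial $P(u)=\prod_i(u-u_i)$ has no term $u^{p-1}$. Its coefficient of $u^{p-2}$ is
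$$
t_S=-\tfrac12\sum_iu_i^2=-\tfrac12\sum_i\gamma_i^2-h\sum_{i<p}\gamma_i(a_i-a_p)-\tfrac12h^2\sum_ia_i^2 .
$$
This number determines all the differences $a_i-a_p$, and hence determines $S$. So the numbers $t_S$ are distinct.

Choose $C>\max_St_S^2$. Let $R$ be a monic polynomial of degree $p-1$ with one root in each gap between consecutive intervals. For $u\in U$, define
$$
v_\varepsilon(u)=\frac1{R(u)}\big(1,\,u,\,\dots,\,u^{p-3},\ u^{p-2}-\varepsilon u^{p+1},\ u^p+\varepsilon Cu^{p-1}\big)^T .
$$
Any $p-1$ of the vectors $v_0(u)$ are independent, by Vandermonde's determinant. A vector orthogonal to $p$ of them is the coefficient vector of a polynomial of degree at most $p$ that has those roots and no term $u^{p-1}$. So $p$ of them are dependent exactly when their parameters sum to zero.

Fix a zero-sum set $S$, and let $V+\varepsilon V'$ be the matrix with rows $v_\varepsilon(u_i)^T$. The kernel of $V$ is spanned by the coefficient vector $\nu_S=(\dots,t_S,1)^T$ of $P$. We use the standard identity that $\sum_iu_i^d/P'(u_i)$ is the complete symmetric polynomial of degree $d-p+1$ in the $u_i$. Here this sum is $0$ for $0\le d\le p-2$. For $d=p-1,\ p,\ p+1$ it is $1,\ 0,\ -t_S$, respectively.

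Put $\lambda_i=R(u_i)/P'(u_i)$. These numbers are positive, because the roots of $R$ and $P$ interlace. The identity gives
$$
\sum_i\lambda_i=1,\qquad\lambda^TV=0,\qquad\lambda^TV'\nu_S=C+t_S^2 .
$$
Since $V$ has rank $p-1$, its adjugate is $\beta\nu_S\lambda^T$ for some $\beta\ne0$. Hence $\det(V+\varepsilon V')=\varepsilon\beta(C+t_S^2)+o(\varepsilon)$. It follows that $\varepsilon(V+\varepsilon V')^{-1}\to q_S\lambda^T$ as $\varepsilon\downarrow0$, where $q_S=\nu_S/(C+t_S^2)$. Therefore
$$
\varepsilon(V+\varepsilon V')^{-1}[-1,1]^p\longrightarrow[-q_S,\,q_S].\tag{16}
$$

The last two coordinates of $q_S$ are $(t,1)/(C+t^2)$ with $t=t_S$. Let $t_0$ be one of the numbers $t_S$. The linear form with coefficients $(2t_0,\,C-t_0^2)$ takes at this point the value
$$
1-\frac{(t-t_0)^2}{C+t^2}\in(-1,1],
$$
which equals $1$ only for $t=t_0$. So the last two coordinates of the points $\pm q_S$ span a centrally symmetric polygon $\Gamma$ with at least $(J/p)^{p-1}$ vertices.

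**Step 3: several families.** For $1\le i\le s$, let $\pi_i:\mathbb R^p\to\mathbb R^p$ move the last two coordinates to positions $2i-1,2i$ and set the rest to zero. For odd $p$, add a map $\pi_0$ that keeps only the last coordinate. For matrices $A_i$, put
$$
Q(A)=\operatorname{conv}\{\pm A_iq_S:\ \text{all }i\text{ and all zero-sum }S\}.
$$
The polar of $Q(\pi)$ is the product of $s$ copies of $\Gamma^\circ$, with an extra interval factor for odd $p$. It has at least $(J/p)^{(p-1)c_j}$ faces of dimension $j$. By semicontinuity, the same bound holds for $Q(A)^\circ$ whenever the $A_i$ are close enough to the $\pi_i$.

Choose such $A_i$ invertible and generic. For each $i$, take the family of vectors $(A_i^T)^{-1}v_\varepsilon(u)$, $u\in U$. At $\varepsilon=0$, any $p$ vectors that are not all from one family are independent. Indeed, each family contributes an independent set, so their determinant is a nonzero polynomial in the entries of the matrices $A_i^{-1}$.

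Take $J$ maximal with $\lceil p/2\rceil\,p\,(2J+1)\le N$, so that $J=\Theta(n)$. Add generic vectors, not depending on $\varepsilon$, to reach exactly $N$ vectors.

At $\varepsilon=0$, the only dependent $p$-sets are the zero-sum sets within a family. For small $\varepsilon>0$ there are none. Multiply (15) by $\varepsilon$. The parallelepipeds of the sets that are independent at $\varepsilon=0$ shrink to the origin, and (16) applies to the others. So $\varepsilon\mathcal D_k^\circ\to Q(A)$. For small $\varepsilon$, semicontinuity and polarity give
$$
f_j(\mathcal D_k)=\Omega\big(n^{(p-1)c_j}\big)\qquad\text{for all }j .
$$

**Step 4: emptying the next region.** Choose $p+1$ disjoint groups, each of $p-1$ pairs $\pm v_i$. Each group spans a hyperplane that strictly separates every other pair. So this hyperplane has exactly $k$ observations on each open side.

The $p+1$ normals are linearly dependent. We can therefore translate the groups by arbitrarily small vectors so that the translated hyperplanes have no common point. Each of them still has $k$ observations on each open side, and hence contains $\mathcal D_{k+1}$. Thus $\mathcal D_{k+1}$ is empty.

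Finally, perturb the data into general position. By (P2), $\mathcal D_k$ is the median region and keeps the lower bounds of Step 3. The matching upper bounds follow from Lemma 1 and the upper bound theorem. □

### □ (A.6) Proof of Theorem 1

*Upper bound.* For odd $p$, Lemma 1 and the upper bound theorem give $f_j(\mathcal D_k)=O(F^{c_j})$, and $F=G$.

For even $p=2s$, each of the $O(F)$ facets is a $(2s-1)$-polytope with $O(G)$ facets. It therefore has
$$
O\big(G^{\min\{p-1-j,\ s-1\}}\big)=O(G^{c_j-1})
$$
faces of dimension $j$. Summing over the facets gives the bound.

*Lower bound.* If $n\ge Kk$, use Proposition 1. If $n<Kk$, then $FG^{c_j-1}=\Theta(k^{(p-1)c_j})$, and we use Theorem 2 with $2(k+p-1)\le n$ observations. When $k$ is too small for Theorem 2 to apply, $n$ is bounded as well. Any full-dimensional region then suffices, and (14) with generic vectors provides one.

In each case, add observations inside $\mathcal D_k$ until there are $n$, and perturb the data into general position. By (P1) and (P2), no face number decreases. □

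## References

Agarwal, P. K., Sharir, M. and Welzl, E. (2008). Algorithms for center and Tverberg points. *ACM Trans. Algorithms* 5(1).

Amenta, N. and Ziegler, G. M. (1999). Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223, 57–90.

Burr, S. A., Grünbaum, B. and Sloane, N. J. A. (1974). The orchard problem. *Geom. Dedicata* 2, 397–424.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 387–421.

Eggleston, H. G., Grünbaum, B. and Klee, V. (1964). Some semicontinuity theorems for convex polytopes and cell-complexes. *Comment. Math. Helv.* 39, 165–188.

Fojtík, V., Laketa, P., Mozharovskyi, P. and Nagy, S. (2022). On exact computation of Tukey depth central regions. arXiv:2208.04587.

Grünbaum, B. (2003). *Convex Polytopes*, 2nd ed. Springer.

Liu, X. (2014). Fast and exact implementation of 3-dimensional Tukey depth regions. arXiv:1404.4272.

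Liu, X., Luo, S. and Zuo, Y. (2016). Some results on the computing of Tukey's halfspace median. arXiv:1604.05927.

Liu, X., Mosler, K. and Mozharovskyi, P. (2019). Fast computation of Tukey trimmed regions and median in dimension $p>2$. *J. Comput. Graph. Statist.* 28, 682–697.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17, 179–184.

Oh, E. and Ahn, H.-K. (2019). Computing the center region and its variants. arXiv:1910.12169.

Paindaveine, D. and Šiman, M. (2012). Computing multiple-output regression quantile regions. *Comput. Statist. Data Anal.* 56, 840–853.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. International Congress of Mathematicians (Vancouver, 1974)*, vol. 2, 523–531.
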